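# ON THE STIMULUS FREQUENCIES NEEDED FOR LEARNING FINITE PATTERNS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

What an adaptive system learns depends on how often it meets each stimulus. In the model of Horibe [6], an organ receives binary patterns drawn independently from a prescribed distribution and is corrected by the linear trainer of Widrow and Hoff [12]. For small steps its mean state converges to a least squares fit, which may misclassify patterns even when the two classes are linearly separable (compare [3]). Horibe gave sufficient conditions for the limit to be a solution when the distribution is uniform.

Suppose that a teacher who knows the classification may choose the distribution, but may neither omit a pattern nor alter the trainer. How unequal must the frequencies be? We study the infimum $\kappa$ of the ratio of the largest frequency to the smallest, over the distributions for which the limit classifies every pattern correctly. The patterns have $n$ variable components and one constant component, and the classes are separable. We prove the following.

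- Over all affinely spanning sets of binary patterns, the largest $\kappa$ is $n^{n/2}2^{O(n)}$ (section 3).
- If all $2^n$ patterns occur, $\kappa$ equals $1/\varepsilon$ up to a factor polynomial in $n$, where $\varepsilon>0$ is the distance of the classification from the constants and the single coordinates, with either sign (section 4). Thus the separating weights, which may have to be of size $n^{n/2}2^{-O(n)}$ [1], [4], matter no further.
- If all patterns occur and $n$ is large, the largest $\kappa$ is exactly $2^n/(n+1)-1$. Up to symmetry, only the conjunction of all $n$ variables attains it (section 5).
- If all patterns occur and the separating weights are independent standard Gaussians, $n(\kappa-1)$ tends in probability to an explicit constant, about $3.118$ (section 6).

That reweighting can repair a least squares classifier is not new. Lawson [8] obtained the Chebyshev fit by reweighting, and Ben-Tal and Teboulle [2] located the weighted least squares solutions. Ho and Kashyap [5] adjusted the targets instead of the frequencies. Functions on the cube for which equal frequencies suffice appear, in closely related forms, in Weinberger and Shayevitz [11] and Houy and Zwicker [7]. We know of no earlier estimates of the ratio itself.

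## 2. Formulation and a criterion.

The stimuli are the vectors $x=(1,y)$ with $y\in F\subset\{0,1\}^n$. The classification $\xi:F\to\{1,-1\}$ has positive class $F^+$.

ASSUMPTION 1. $F$ affinely spans $\mathbb R^n$, and some affine function $\ell$ satisfies $\xi\ell>0$ on $F$. We say that such an $\ell$ *separates*.

Stimuli are drawn independently from a positive distribution $p$, and the state evolves by
$$w_{t+1}=w_t+\bigl(\xi-\alpha(w_t\cdot x-\theta)\bigr)x .$$
The solution space $S(\theta)$ consists of the $w$ with $\xi(w\cdot x-\theta)>0$ on $F$. Put $A=E_p\,xx'$. By Martinez [9] and [6], for small $\alpha>0$ the mean of $w_t$ converges to
$$m_\infty=A^{-1}(\alpha^{-1}E_p\,\xi x+\theta E_p\,x).$$
Since $E_p\,x$ is the first column of $A$, we have $m_\infty\cdot x-\theta=\ell_p(y)/\alpha$, where $\ell_p$ is the affine function minimizing $E_p(\xi-\ell)^2$. Hence $m_\infty\in S(\theta)$ exactly when $\ell_p$ separates, whatever $\alpha$ and $\theta$ are.

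In that case the state itself learns. Put $e_t=\alpha(w_t-m_\infty)$, and let $\lambda_0$ be the least eigenvalue of $A$. Then $e_{t+1}=e_t+\alpha(\xi-\ell_p-e_t\cdot x)x$, so for $\alpha\le1/(n+1)$
$$E|e_{t+1}|^2\le(1-\alpha\lambda_0)E|e_t|^2+\alpha^2(n+1).$$
Therefore $\liminf_t P\{w_t\in S(\theta)\}\to1$ as $\alpha\to0$.

DEFINITION 1. The *teaching ratio* $\kappa$ is the infimum of $\max p/\min p$ over the positive $p$ for which $\ell_p$ separates.

The normalization of $p$ is immaterial. So is the substitution $y\mapsto2y-1$, and except in Lemma 3 we now take $y\in\{1,-1\}^n$. The symbols $E$ and $P$ refer to the uniform distribution on $F$. The letters $c,C$ denote positive absolute constants.

For an affine $\ell$ put $r=\xi-\ell$. Then $\ell_p=\ell$ if and only if
$$E\,prY=0\quad\text{for every affine }Y. \tag{1}$$

LEMMA 1. *There is a $p$ with values in $[1,R]$ and $\ell_p=\ell$ if and only if*
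$$E(rY)_+\le R\,E(rY)_-\quad\text{for every affine }Y.$$
*Equivalently, $E\,rY\le\beta E|rY|$ for every affine $Y$, where $\beta=(R-1)/(R+1)$.*

*Proof.* The set $\{E\,prx:1\le p\le R\}$ is compact and convex. It contains $0$ exactly when $\min_pE\,prY\le0$ for every $Y$. This minimum is $E(rY)_+-R\,E(rY)_-$. q.e.d.

## 3. Arbitrary sets of patterns.

Write $a=\xi x$ for the signed stimuli. For $\ell=v\cdot x$, condition (1) reads $\sum_a p_a(1-a\cdot v)a=0$.

LEMMA 2. $\kappa\le1+4(n+1)2^nn^{n/2}$.

*Proof.* Minimize $\sum_a(1-a\cdot v)^2$ subject to $a\cdot v\ge\eta$ for all $a$. For small $\eta\in(0,1/2]$, a small multiple of a separating vector shows that the minimum is at most $2|F|$. At the minimizer,
$$\sum_a(1-a\cdot v)a+\sum_a\lambda_aa=0,\qquad\lambda_a\ge0 .$$
By Carathéodory's theorem we may take $\lambda$ supported on linearly independent vectors with $a\cdot v=\eta$.

The components of the first sum are at most $2|F|\le2^{n+1}$ in absolute value. Cramer's rule and Hadamard's inequality give $\lambda_a\le(n+1)2^{n+1}n^{n/2}$. The weights $p_a=1+\lambda_a/(1-\eta)$ satisfy (1). q.e.d.

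LEMMA 3. *Suppose that the inverse of a nonsingular $0$–$1$ matrix $B$ of order $n-2$ has an entry of absolute value $M$. Then some separable set of $n+2$ patterns has $\kappa\ge M/3$.*

*Proof.* Let the entry lie in column $i$ of $B^{-1}$. The origin, the columns of $B$ padded with zeros, and the unit vectors $e_{n-1},e_n$ form an affine basis. Adjoin the point $e_i+e_{n-1}+e_n$, with label $1$ and signed stimulus $a_*$.

Label the basis so that $a_*=\sum\lambda_ja_j$ with all $\lambda_j\ge0$, and number it so that $\lambda_1=M$ and $\lambda_2=\lambda_3=1$. The vector $v$ with all $a_j\cdot v=1$ separates.

Suppose that $p$ has ratio $R$ and that its fit has positive values $z_j=a_j\cdot v$ and $z_*=a_*\cdot v$. By (1),
$$p_j(1-z_j)=s\lambda_j,\qquad s=p_*(z_*-1).$$
From $z_1>0$ we get $s<p_1/M$. Hence $z_*<1+R/M$ and $z_2,z_3>1-R/M$. But $z_*\ge z_2+z_3$, so $R>M/3$. q.e.d.

Alon and Vu [1] proved that for every $k$ there is a nonsingular $0$–$1$ matrix of order $k$ whose inverse has an entry of absolute value at least $k^{k/2}2^{-O(k)}$. The two lemmas therefore give the first result.

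THEOREM 1. *The largest teaching ratio $K_n$ under Assumption 1 satisfies $\log K_n=\frac12n\log n+O(n)$. Sets of $n+2$ patterns suffice for the lower bound.*

## 4. The complete set of patterns.

ASSUMPTION 2. In the rest of the paper $F=\{1,-1\}^n$, with $n\ge2$.

DEFINITION 2. The functions $\pm1,\pm y_1,\dots,\pm y_n$ are called *trivial*. We denote by $\varepsilon$ the least value of $P\{\xi\ne g\}$ over trivial $g$.

Trivial functions have $\kappa=1$, so suppose $\varepsilon>0$. Extend $\xi$ to an odd function of $x\in\{1,-1\}^{n+1}$. The squared error of a linear form is the same at $x$ and $-x$. Consequently signed permutations of all $n+1$ coordinates preserve $\kappa$ and $\varepsilon$. We call them *symmetries*. They act transitively on the trivial functions.

LEMMA 4. $\displaystyle\kappa\ge\frac{1-\sqrt{3\varepsilon}}{\varepsilon\,(1+2\log(1/\varepsilon))}$.

*Proof.* By a symmetry we may assume $P(F^+)=\varepsilon$. Let $\ell_p$ separate, and put $g=1+\ell_p=g_0+\tilde g\cdot y$. Then $F^+=\{g>1\}$ and $r=2\cdot1_{F^+}-g$. Taking $Y=g$ in (1), we get
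$$E[pg(2-g);F^+]=E[pg^2;F\setminus F^+]. \tag{2}$$
The left side is at most $\varepsilon\max p$.

Hoeffding's inequality gives $1\le g_0+|\tilde g|\sqrt{2\log(1/\varepsilon)}$, whence $Eg^2\ge1/(1+2\log(1/\varepsilon))$. Since $Eg^4\le3(Eg^2)^2$, we also have $E[g^2;F^+]\le\sqrt{3\varepsilon}\,Eg^2$. These bounds and (2) give the assertion. q.e.d.

LEMMA 5. *Let $Z$ be a linear form in at most $n-1$ of the $y_j$, with coefficients at most $h$ in absolute value. Then $P\{|Z|\le h\}\ge1/n$, and for $s\ge0$*
$$P\{s<Z\le s+2h\}\ge P\{Z>s\}/n.$$

*Proof.* Pass from $-y$ to $y$ by changing the variables of $Z$ one at a time in a fixed order. The path has at most $n$ points, each uniformly distributed, and $Z$ moves by at most $2h$ per step. It always visits $[-h,h]$. If $Z(y)>s$, it visits $(s,s+2h]$. q.e.d.

For the upper bound we scale the separating function so that, near the separating plane, the sign of $r$ is almost an even function of $y$. An affine function cannot follow such a pattern of signs.

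LEMMA 6. $\kappa\le Cn^5/\varepsilon$.

*Proof.* (a) *Normal form.* By a symmetry, move the largest separating weight to the constant coordinate. Then
$$\xi=\operatorname{sgn}(X-1),\qquad X=b\cdot y,\qquad 0\le b_j\le1,$$
and $X$ never equals $\pm1$. Put $q=P(F^+)$, so that $\varepsilon\le q\le1/2$, and put $\gamma=1/(2n)$.

We may assume $\gamma\le b_1\le1-\gamma$. Indeed, after a small perturbation $b\notin\{0,1\}^n$. If no coordinate lies in $[\gamma,1-\gamma]$, write $b=e+\delta$ with $e\in\{0,1\}^n$ and $0<\max|\delta_j|<\gamma$. Enlarge $\delta$ proportionally until $\max|\delta_j|=\gamma$. Throughout, $|\delta\cdot y|\le1/2$, so $\xi$ does not change.

Take $s=1-\gamma/2$ and $\ell=(X-1)/(1+s)$, and put $\rho=(1+s)r$. Then
$$\rho=-s-X\quad(X<1),\qquad\rho=2+s-X\quad(X>1).$$
Define
$$I=\{|X|\le1-\gamma\},\quad M=\{-1+\gamma\le X<1\},\quad O=\{1<|X|\le3-\gamma\}.$$
We have $\rho\le-\gamma/2$ on $M$ and $\rho\ge\gamma/2$ on $O$. Thus for any $Y=u_0+u\cdot y$,
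$$\Delta:=E[Y_+;M]+E[Y_-;O]\le4n\,E(\rho Y)_-. \tag{3}$$
We shall bound all coefficients of $Y$ in terms of $K=n\Delta/q$.

(b) *Two events.* Put $Z=X-b_1y_1$ and
$$D=\{0\le Z\le1\},\qquad D'=\{1-b_1<Z\le3-b_1-\gamma\}.$$
A point of $D$ lies in $I$ if $y_1=-1$, and in $M\cup O$ if $y_1=1$. A point of $D'$ lies in $O$ if $y_1=1$, and in $M\cup O$ if $y_1=-1$. We claim
$$P(D)\ge1/(2n),\qquad P(D')\ge q/(2n).$$
The first bound follows from Lemma 5 and the symmetry of $Z$. If all $b_j\le1-\gamma$, the second follows from Lemma 5 as well, since $P\{Z>1-b_1\}\ge q$. If some $b_j>1-\gamma$, then $D'$ contains the event $\{y_j=1,\ 0\le Z-b_jy_j\le1\}$, whose probability is at least $1/(4n)\ge q/(2n)$.

It follows that $P(I)\ge1/(4n)$ and $q/(2n)\le P(O)\le2q$.

(c) *The constant term.* The sets $I$ and $O$ are invariant under $y\mapsto-y$. Hence
$$u_0P(I)=E[Y;I]\le\Delta,\qquad u_0P(O)=E[Y;O]\ge-\Delta,$$
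so $|u_0|\le2K$. Writing $|Y|=2Y_+-Y$ on $I$ and $|Y|=2Y_-+Y$ on $O$, we obtain
$$E[|Y|;I]\le2\Delta+2K,\qquad E[|Y|;O]\le2\Delta+4qK. \tag{4}$$

(d) *The coefficient of $y_1$.* The events $D,D'$ do not involve $y_1$. Therefore, by (3) and (4),
$$u_1P(D)=E[y_1Y;D]\le E[Y_+;M\cup O]+E[Y_-;I]\le CK,$$
$$-u_1P(D')=-E[y_1Y;D']\le E[Y_-;O]+E[Y_+;M\cup O]\le CqK.$$
Thus $|u_1|\le CnK$.

(e) *The other coefficients.* A point with $|X|\le2$ outside $I\cup O$ has $1-\gamma<|X|<1$. Changing $y_1$ moves it into $I\cup O$, because $2\gamma\le2b_1\le2-2\gamma$. Consequently
$$E[|Y|;|X|\le2]\le2E[|Y|;I\cup O]+2|u_1|\le CnK .$$
The event $D_j=\{|X-b_jy_j|\le1\}$ does not involve $y_j$, lies in $\{|X|\le2\}$, and has probability at least $1/n$. From $u_jP(D_j)=E[y_jY;D_j]$ we get $|u_j|\le Cn^2K$.

Finally $(E\rho^2)^{1/2}\le C\sqrt n$, so by (3)
$$E(\rho Y)_+\le C\sqrt n\,(EY^2)^{1/2}\le Cn^3K\le C\,(n^5/q)\,E(\rho Y)_- .$$
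Lemma 1 completes the proof. q.e.d.

Lemmas 4 and 6, together with $\kappa\ge1$, give the following estimate.

THEOREM 2. *Every nontrivial separable classification of $\{1,-1\}^n$ satisfies*
$$\frac{c}{\varepsilon\log(1/\varepsilon)}\le\kappa\le\frac{Cn^5}{\varepsilon}.$$
*In particular, $\log\kappa=\log(1/\varepsilon)+O(\log n)$.*

We do not claim that the exponent $5$ is the best one.

## 5. The classification hardest to teach.

Put $\kappa_n=2^n/(n+1)-1$ and $k=2^n\varepsilon$. By a symmetry we assume $|F^+|=k$ and that $\xi$ is nondecreasing in each $y_j$.

LEMMA 7. *If $k=1$ and $n\ge3$, then $\kappa=\kappa_n$.*

*Proof.* Here $F^+=\{\mathbf1\}$. In the notation of Lemma 4 put $t=g(\mathbf1)>1$. Schwarz's inequality gives $t^2\le(n+1)Eg^2$, so (2) yields
$$p(\mathbf1)\,t(2-t)\ge\kappa_nt^2\min p .$$
Hence the ratio exceeds $\kappa_n$.

Conversely, let $g=t(1+\sum y_j)/(n+1)$ with $t$ slightly larger than $1$. Then $g-1$ separates, and $\sum_{y\ne\mathbf1}gx=\kappa_nt\,(1,\mathbf1)$. So (1) holds with $p(\mathbf1)=\kappa_nt/(2-t)$ and $p=1$ elsewhere. Let $t\downarrow1$. q.e.d.

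LEMMA 8. *Uniformly for $2\le k\le n^7$, we have $\kappa\le(\frac12+o(1))2^n/n$.*

*Proof.* (a) *Choice of weights.* Identify $y$ with $S=\{j:y_j=-1\}$, and write $b(S)=\sum_{j\in S}b_j$. There are $b_j\ge0$ and $0<\tau'<\tau$ such that $b(S)<\tau'$ on $F^+$ and $b(S)>\tau$ elsewhere. Replace each $b_j$ by $\min(b_j,\tau)$. Then $b(S)<\tau'$ on $F^+$ and $b(S)\ge\tau$ elsewhere.

At most $k-1$ of the weights are smaller than $\tau$. With $L=\lfloor\log_2k\rfloor+1=O(\log n)$, fewer than $L$ are smaller than $\tau/L$, since otherwise $|F^+|\ge2^L$. Thus
$$\textstyle\sum b_j\ge\max\{n-k+1,\ (n-L)/L\}\,\tau .$$
Scale so that $\sum b_j-2\tau'=1$. Then $\xi=\operatorname{sgn}(X-1)$ with $X=b\cdot y$, and $1<X\le1+2\tau$ on $F^+$. Moreover $\tau=O(n^{-1}\log n)$, and $\tau\le(1+o(1))/n$ if $k\le\sqrt n$.

The number $\delta=|b|$ satisfies $1/n\le\delta^2\le\tau(1+2\tau)$. Treating $k\le\sqrt n$ and $k>\sqrt n$ separately, we find
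$$\delta^2/k\le(\tfrac12+o(1))/n. \tag{5}$$

(b) *Extra weight on $F^+$.* Take $\ell=X-1$, so that $r=2\cdot1_{F^+}-X$, and $r\ge1-2\tau$ on $F^+$. Put $\eta=n^{-1/8}$ and $\Lambda=\delta^2/(1-\eta)$. Choose $\nu>0$ with $E[2+\nu r;F^+]=\Lambda$. By (5),
$$\nu\le(\tfrac12+o(1))2^n/n .$$
Let $\bar y$ be the barycenter of the measure $(2+\nu r)1_{F^+}$. Then
$$E\,(1+\nu1_{F^+})\,r\,x=\Lambda(1,\bar y)-(0,b). \tag{6}$$

(c) *Cancelling the remainder.* Put $z=\eta(\bar y-b/\Lambda)$. Then $\max|z_j|=O(\eta\log n)$ and $\eta^2\le b\cdot z\le2\eta^2$. Let $W=\{\eta^2/2\le X\le3\eta^2\}$. We claim that some probability density $h\le2^{n/2}$, supported on $W$, has $E\,hy=z$.

The means of such densities form a compact convex set $\mathcal K$. For $|z'-z|\le1/n$ consider the product measure with mean $z'$. Its density is at most $\exp O(n^{7/8}\log n)$. By Hoeffding's inequality it gives the complement of $W$ probability at most $2\exp(-c\sqrt n/\log n)$. Conditioning on $W$ shows that $z'$ is within $o(1/n)$ of $\mathcal K$.

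If $z$ were outside $\mathcal K$, a step of length $1/n$ along the normal of a separating hyperplane would give a $z'$ at distance more than $1/n$ from $\mathcal K$. This proves the claim.

Now define $Q$ on $W\cup(-W)$ by
$$Q(y)=\frac{\Lambda}{2\eta}\cdot\frac{(1+\eta)h(y)+(1-\eta)h(-y)}{|X(y)|},$$
and put $Q=0$ elsewhere. Since $r=-X$ on $W\cup(-W)$,
$$E\,Qrx=-\Lambda(1,z/\eta)=-\Lambda(1,\bar y)+(0,b).$$
Together with (6), this shows that $p=1+\nu1_{F^+}+Q$ satisfies (1). Also $0\le Q\le n2^{n/2}$ for large $n$. q.e.d.

For $k>n^7$, Lemma 6 gives $\kappa\le C2^n/n^2$. All cases are now covered.

THEOREM 3. *For all sufficiently large $n$, every separable classification of $\{1,-1\}^n$ satisfies*
$$\kappa\le\frac{2^n}{n+1}-1 .$$
*Equality holds if and only if $\xi$ differs from a trivial function at exactly one point, that is, if and only if a symmetry carries $\xi$ to the conjunction of all $n$ variables. Every other separable classification has $\kappa\le(\frac12+o(1))2^n/n$.*

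## 6. A classification with random weights.

Put $N=n+1$ and work with odd functions on $\{1,-1\}^N$. Let $\xi=\operatorname{sgn}(b\cdot x)$, where $b=g/|g|$ and the $g_j$ are independent standard normal variables. Let $G$ be standard normal, and put
$$\omega=E|G|=\sqrt{2/\pi},\qquad\mu=E\bigl|1-\omega|G|\bigr|=0.5237\ldots$$
With probability tending to one,
$$\max|b_j|\le N^{-1/2}\log N,\qquad N\textstyle\sum b_j^4=3+o(1),\qquad N^2\sum b_j^6=15+o(1), \tag{7}$$
$$\textstyle\sum_j\sin^2(tb_j)\ge c\min(t^2,N)\qquad(0\le t\le N^2). \tag{8}$$

To check (8), put $s=t/|g|$. For $s\le1$, use the positive proportion of indices with $1/2\le|g_j|\le1$. For $1\le s\le N^2$, we have $E\sin^2(sg_j)>0.4$. Apply Hoeffding's inequality on a grid of mesh $1/10$, and note that the sum is Lipschitz in $s$ with constant $\sum|g_j|\le N$.

We now fix a sequence of vectors $b$ satisfying (7) and (8). Write $\chi(v)=E[\operatorname{sgn}(v\cdot x)x]$ and $b^3=(b_j^3)_j$. It is known that $\chi(b)$ is close to $\omega b$ when all weights are small [10]. We need the next term, uniformly near $b$.

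LEMMA 9. *Uniformly over unit vectors $v$ with $|v-b|\le1/N$,*
$$\chi(v)=\Lambda(v)\,v+\tfrac{\omega}{3}\,b^3+o(1/N)$$
*in Euclidean norm, where the scalar $\Lambda(v)$ is $\omega+o(1)$.*

*Proof.* For $t\le N^{1.45}$ we have $t|v-b|=o(\min(t,\sqrt N))$. So in this range (8) holds for $v$, with a smaller constant. Hence $\varphi(t)=\prod\cos(tv_j)$ is at most $2\exp(-c\min(t^2,N))$ in absolute value there, even with one factor omitted.

Put $T=N^{1.4}$ and $H(s)=E\operatorname{sgn}(s+G/T)$. Then $|\operatorname{sgn}s-H(s)|\le e^{-T^2s^2/2}$, and
$$E\,e^{-T^2(v\cdot x)^2/2}=E\varphi(TG)=O(1/T).$$
For a unit vector $u$ we have $E(u\cdot x)^4\le3$. By Hölder's inequality, replacing $\operatorname{sgn}$ by $H$ therefore changes $\chi(v)$ by $O(T^{-3/4})=o(1/N)$.

Next,
$$E[H(v\cdot x)x_j]=\frac2\pi\int_0^\infty\sin(tv_j)\prod_{i\ne j}\cos(tv_i)\;e^{-t^2/2T^2}\,\frac{dt}{t}.$$
The range $t>\log N$ contributes $O(N^{-3})$. On the remaining range, the trigonometric product is
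$$\varphi(t)\tan(tv_j)=\varphi(t)\bigl(tv_j+\tfrac13t^3v_j^3+O(t^5|v_j|^5)\bigr).$$
There $\varphi(t)\to e^{-t^2/2}$ with Gaussian domination, and $\frac2\pi\int_0^\infty t^me^{-t^2/2}dt=\omega$ for $m=0,2$. Finally $|b^3|=O(1/N)$, while $v^3-b^3$ and $(v_j^5)_j$ have norm $o(1/N)$. q.e.d.

LEMMA 10. *Every unit vector $v$ that separates $\xi$ satisfies $|v-b|=o(1/N)$.*

*Proof.* Otherwise, since the separating vectors form a convex cone, along a subsequence there are such $v$ with $|v-b|=\zeta/N$ for a fixed $\zeta\in(0,1]$. As $\chi(v)=\chi(b)$, Lemma 9 gives $\Lambda(v)v-\Lambda(b)b=o(1/N)$. Comparing norms gives $\Lambda(v)-\Lambda(b)=o(1/N)$. Hence $v-b=o(1/N)$, a contradiction. q.e.d.

The vector $b^3-(\sum b_j^4)b$ is orthogonal to $b$, and by (7) has length $(\sqrt6+o(1))/N$. Let $d$ be its unit vector. Then $\max|d_j|\le CN^{-1/2}\log^3N$, and Lemma 9 gives
$$\chi(b)=t_0b+Dd+o(1/N),\qquad t_0=\omega+o(1),\qquad D=\frac{\omega\sqrt6}{3N}. \tag{9}$$
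For a separating $\ell=v\cdot x$ we have $|r|=\bigl|1-|v\cdot x|\bigr|$, and the criterion of Lemma 1 becomes
$$u\cdot(\chi(b)-v)\le\beta\,E\,|r|\,|u\cdot x|\quad\text{for all }u. \tag{10}$$

LEMMA 11. *The infimum of the $\beta$ for which some separating $v$ satisfies (10) is $(1+o(1))D/(\mu\omega)$.*

*Proof.* Suppose that (10) holds with $\beta=O(1/N)$. Taking $u=\pm b$ gives $|\chi(b)\cdot b-v\cdot b|\le\beta(1+|v|)$. By Lemma 10, $|v|=\omega+o(1)$ and $v\cdot d=o(1/N)$.

Now take $u=d$. By Lindeberg's theorem, $(b\cdot x,d\cdot x)$ tends in law to a pair of independent standard normal variables. Bounded fourth moments justify taking expectations. So (9) and (10) give
$$D+o(1/N)\le\beta(\mu\omega+o(1)),$$
which is the lower bound.

For the upper bound take $v=t_0b$ and $|u|=1$. By (9), the left side of (10) is at most $D|u\cdot d|+o(1/N)$. It is therefore enough to prove, uniformly in $u$,
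$$E|r||u\cdot x|\ge c,\qquad E|r||u\cdot x|\ge\mu\omega\,|u\cdot d|-o(1). \tag{11}$$

By the central limit theorem, $P\{|r|<c'\}\le1/4$ for some constant $c'>0$. The fourth moment bound gives $E|u\cdot x|\ge3^{-1/2}$. By Schwarz's inequality, $E|r||u\cdot x|\ge c'(3^{-1/2}-1/2)$, which is the first estimate.

For the second, let $J=\{j:|u_j|>N^{-1/4}\}$. Since $|J|\le\sqrt N$, the restrictions of $b$ and $d$ to $J$ have norm $o(1)$. Let $\tilde b,\tilde u$ be $b,u$ with the coordinates in $J$ set to zero. Replacing $b$ by $\tilde b$ in $|r|$ costs $o(1)$. Averaging over $x_J$ by Jensen's inequality then gives
$$E|r||u\cdot x|\ge E\,\bigl|1-t_0|\tilde b\cdot x|\bigr|\,|\tilde u\cdot x|-o(1).$$

All coefficients on the right are uniformly small. Every subsequence therefore has a further subsequence along which $(\tilde b\cdot x,\tilde u\cdot x)$ tends in law to $(G,\ a_1G+a_2G')$, where $G'$ is an independent copy of $G$ and $a_2\ge0$. Since $b$ and $d$ are orthonormal, Bessel's inequality gives $a_2\ge\limsup|u\cdot d|$ along it. The limiting expectation is at least $\mu\,a_2\,\omega$, because $E|s+a_2G'|\ge a_2\omega$ for every $s$. This proves (11). q.e.d.

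Since $R=(1+\beta)/(1-\beta)=1+2\beta+O(\beta^2)$, we arrive at the last result.

THEOREM 4. *Let $\xi(y)=\operatorname{sgn}(g_0+g_1y_1+\dots+g_ny_n)$ on $\{1,-1\}^n$, where the $g_j$ are independent standard normal variables. Then, in probability,*
$$n(\kappa-1)\longrightarrow\frac{2\sqrt6}{3\,E\bigl|1-\sqrt{2/\pi}\,|G|\bigr|}=3.118\ldots$$

For such a classification, with probability tending to one, equal frequencies fail. Yet frequencies that agree within a factor $1+3.12/n$ can be chosen so that the limit classifies all $2^n$ patterns correctly.
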